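# The Price of Gain Synchronization in Localized Data-driven Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** In localized data-driven consensus, each follower designs a gain from its own data, and the gains are then driven to a common value. This paper asks what that second step does to the convergence rate. We consider identical single-input discrete-time agents and undirected follower graphs whose grounded Laplacian has its spectrum in $[a,b]$. Each local gain comes with a rate guarantee on this interval. Leaving the gains unsynchronized multiplies the guaranteed spectral radius by at most $1+\sqrt2$, and no smaller constant works for all $\kappa=b/a$. For averaging, we determine the exact worst-case factor $\Pi(\kappa)$ over all state dimensions. It exceeds $1+\sqrt2$ for every $\kappa$ and diverges as $\kappa\downarrow1$. For an even number of followers, no continuous, anonymous and unanimous rule that sees only the gains has a smaller worst-case factor. Every such rule can also destroy consensus for Riccati gains that achieve it without synchronization.

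## I. Introduction

Direct data-driven methods compute a feedback gain from measured trajectories and certify it for all systems that could have produced them [1]–[3]. For networks of identical agents, they combine naturally with the consensus region approach [4]–[6], which reduces consensus to the stability of $A+\lambda BK$ at the eigenvalues $\lambda$ of a graph matrix. This reduction needs all agents to use the same $K$.

Chang, Jiao and Li [7] introduced a localized design in which each follower computes a gain from its own data. To recover a common gain, their noise-free protocol averages the local gains, and their noisy protocol copies the gain of the leader. Their theorem on averaging assumes that $B$ is invertible, in which case all of their Riccati gains equal $-B^{-1}A$. For other $B$, they state a sufficient condition that involves the data of all followers. A different approach, in which agents jointly solve one Riccati equation from scattered samples, is developed in [8].

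Two further lines of work are relevant. Frequency-domain stability criteria for heterogeneous networks are given in [9]–[11], and they apply to unsynchronized gains. As for averaging, stabilizing gains are known to form a nonconvex set [12]. The closest quantitative result we know is Fell's [13]: if two real monic polynomials of degree $n$ have their zeros in the unit disc, then their convex combinations have zeros of modulus at most $\cot(\pi/2n)$. This bounds the loss from averaging two single-input gains by a factor of order $n$. Related radius problems for univalent functions are surveyed in [14].

These results do not say whether synchronizing the gains gives a better guarantee than leaving them alone. We show that for single-input agents on undirected follower graphs, averaging gives a strictly worse guarantee. The contributions are as follows.

1. Without synchronization, the rate degrades by a factor of at most $1+\sqrt2$. This is asymptotically attained as $\kappa\to\infty$ by two followers of order four (Theorem 1).
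2. With averaging, the worst-case factor is exactly
$$\Pi(\kappa)=\frac{\ell+\sigma_0}{\operatorname{gd}\sigma_0},\qquad \cosh\ell=\frac{\kappa+1}{\kappa-1},\qquad \sigma_0^2+(\operatorname{gd}\sigma_0)^2=\ell^2, \tag{1}$$
where $\ell,\sigma_0>0$ and $\operatorname{gd}$ is the Gudermannian function (Theorem 2). Unlike the bound from [13], it does not grow with $n$.
3. For an even number of followers, every continuous, anonymous and unanimous function of the gains loses at least $\Pi(\kappa)$ in the worst case (Theorem 3). Each such rule can turn a convergent network of Riccati gains into a divergent one (Theorem 4).

The conformal treatment of gain intervals follows Khargonekar and Tannenbaum [15]. The three axioms on rules are those of Chichilnisky's topological social choice [16].

Sections II, III and IV treat unsynchronized gains, averaged gains and general rules, respectively. Section V gives an example, and Section VI concludes.

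*Notations:* $\rho(\cdot)$ is the spectral radius, $v^*$ is the conjugate transpose, and $\mathbb D$ is the open unit disc. An analytic function on $\mathbb D$ is called *real* if its Taylor coefficients are real. The function $\operatorname{gd}\sigma=\int_0^\sigma\operatorname{sech}y\,dy$ is increasing and strictly concave on $[0,\infty)$, tends to $\pi/2$, and satisfies $\cosh\sigma\cos(\operatorname{gd}\sigma)=1$.

## II. Localized Control with Unsynchronized Gains

### A. Problem formulation

A leader, indexed by $0$, and $N$ followers obey
$$x_i(t+1)=Ax_i(t)+Bu_i(t),\qquad x_i\in\mathbb R^n,\quad u_i\in\mathbb R,$$
where $u_0=0$ and $(A,B)$ is controllable and unknown. Let $a_{ij}\ge0$ be the edge weights, and let $L$ be the follower block of the Laplacian.

**Assumption 1.** The leader is the root of a spanning tree and the follower subgraph is undirected. The eigenvalues of the symmetric matrix $L$ lie in $[a,b]$, where $0<a<b$.

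Put $\kappa=b/a$, and let $\mathcal Y$ be the closed complex disc with diameter $[a,b]$. For $K\in\mathbb R^{1\times n}$, define
$$r(K)=\max_{\lambda\in[a,b]}\rho(A+\lambda BK),\qquad r_\circ(K)=\max_{\eta\in\mathcal Y}\rho(A+\eta BK).$$
If all followers use $K$, then $r(K)$ is the worst convergence rate over the graphs in Assumption 1.

Follower $i$ computes a gain $K_i$ and a bound on $r(K_i)$ that holds for every system consistent with its noisy or noise-free data. The true system is one of these. The local designs therefore bound
$$\bar r=\max_i r(K_i),$$
and this is all that we need from the data. The unsynchronized protocol is
$$u_i=K_i\sum_{j=0}^N a_{ij}(x_i-x_j). \tag{2}$$
The errors $x_i-x_0$ evolve under the matrix
$$M=I_N\otimes A+\operatorname{diag}(BK_1,\dots,BK_N)(L\otimes I_n),$$
so consensus is equivalent to $\rho(M)<1$.

**Problem 1.** Find the smallest constant $C$ such that $\rho(M)\le C\bar r$ for all systems, gains, intervals and graphs as above.

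### B. Rate analysis

Let $\chi(z)=\det(zI-A)$ and $q_i(z)=-K_i\operatorname{adj}(zI-A)B$. Sylvester's determinant identity gives
$$\chi_{\eta,i}:=\det(zI-A-\eta BK_i)=\chi+\eta q_i,\qquad \det(zI-M)=\det\big(\chi I_N+\operatorname{diag}(q_i)L\big). \tag{3}$$
Conversely, any real monic $\chi$ of degree $n$ and any real $q_i$ of lower degree arise in this way from a controllable pair in companion form.

**Theorem 1.** *Under Assumption 1,*
$$\rho(M)\le(1+\sqrt2)\,\bar r\qquad\text{and}\qquad\rho(M)\le\max_i r_\circ(K_i).$$
*For each $\kappa\ge2$ there is an example with $n=4$, $N=2$, $\bar r=1$ and $\rho(M)=\sqrt{1-2/\kappa}+\sqrt{2-2/\kappa}$. Hence the answer to Problem 1 is $1+\sqrt2$.*

*Proof.* Fix $R>\bar r$ and put $F_i=\chi_{b,i}/\chi_{a,i}$. This function is analytic for $|z|>R$, with $F_i(\infty)=1$. The identity
$$(b-a)\chi_{\eta,i}=(b-\eta)\chi_{a,i}+(\eta-a)\chi_{b,i} \tag{4}$$
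shows that $F_i$ omits $(-\infty,0]$ there. Thus $\sqrt{F_i}$ has positive real part, and the Schwarz lemma gives
$$|\arg F_i(z)|\le4\arctan(R/|z|).$$
As $\cot(\pi/8)=1+\sqrt2$, letting $R\downarrow\bar r$ shows that $\operatorname{Re}F_i(z)>0$ for $|z|>(1+\sqrt2)\bar r$. By (4), we also have $\operatorname{Re}F_i(z)>0$ for $|z|>r_\circ(K_i)$, because $(b-\eta)/(\eta-a)$ covers the closed right half-plane as $\eta$ ranges over $\mathcal Y$.

For both bounds, it now suffices to exclude an eigenvalue $z$ of $M$ with $|z|>\bar r$ and all $\operatorname{Re}F_i(z)>0$. Write $L=aI+(b-a)V$ with $0\le V\le I$. By (3), such an eigenvalue gives a vector $v\ne0$ with
$$(I-V)v+\operatorname{diag}(F_i(z))Vv=0.$$
In particular $Vv\neq0$. Multiplying by $(Vv)^*$ yields
$$v^*V(I-V)v+\sum_iF_i(z)|(Vv)_i|^2=0,$$
which is impossible because the left side has positive real part.

For the example, take
$$\chi=(z^2-1)^2,\quad q_1=\tfrac4bz(z+1)^2,\quad q_2=-\tfrac4bz(z-1)^2,\quad L=\tfrac12\begin{bmatrix}a+b&a-b\\a-b&a+b\end{bmatrix}.$$
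Then $\chi_{\lambda,1}=(z+1)^2[(z-1)^2+4\lambda z/b]$ and $\chi_{\lambda,2}(z)=\chi_{\lambda,1}(-z)$. Their zeros lie on the unit circle for $0\le\lambda\le b$, so $\bar r=1$. By (3),
$$\det(zI-M)=\tfrac12(\chi_{a,1}\chi_{b,2}+\chi_{b,1}\chi_{a,2})=(z^2-1)^2\big[z^4+(6-8/\kappa)z^2+1\big].$$
Its largest zeros have the stated modulus. ∎

**Remark 1.** The positivity argument is of the type used in [9], [10], and the second bound is the small-gain theorem. The new point is the sharp constant. It shows that local rates below $\sqrt2-1$ guarantee consensus with no exchange of gains. Both bounds also hold for $DL$ with $D$ positive diagonal, as used in [7], if its spectrum lies in $[a,b]$. Indeed, (3) is unchanged when $DL$ is replaced by $D^{1/2}LD^{1/2}$.

## III. Localized Control with Averaged Gains

### A. Problem formulation

Suppose now that all followers use $\bar K=\sum_i\theta_iK_i$, where $\theta_i\ge0$ and $\sum_i\theta_i=1$. Equal weights give the limit of the noise-free protocol in [7]. The error matrix becomes
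$$M(\bar K)=I_N\otimes A+L\otimes B\bar K,$$
and its spectral radius is the maximum of $\rho(A+\lambda B\bar K)$ over the eigenvalues $\lambda$ of $L$.

We assess a synchronization scheme by this limiting matrix. If synchronization runs online and $\rho(M(\bar K))>1$, then the time-varying loop is not uniformly stable, since its $k$-step transition matrices converge to $M(\bar K)^k$.

**Problem 2.** For given $\kappa$, find the smallest $C$ such that $\rho(M(\bar K))\le C\bar r$ for all systems, gains, weights and graphs as above.

### B. Rate analysis

The solution has three steps. We first prove an inequality for pairs of analytic functions. We then construct nearly extremal systems. Finally, we represent arbitrary local gains by functions to which the inequality applies.

For any $\ell>0$, let $\sigma_0>0$ be the unique solution of $\sigma_0^2+(\operatorname{gd}\sigma_0)^2=\ell^2$, and define $\omega_0$, $\phi$ and $\varrho$ by
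$$\omega_0=\operatorname{gd}\sigma_0,\qquad\sigma_0+\mathrm i\omega_0=\ell e^{\mathrm i\phi},\qquad\varrho(\ell)=\tan\frac\phi2=\frac{\omega_0}{\ell+\sigma_0}. \tag{5}$$
The ratio $\operatorname{gd}\sigma/\sigma$ decreases strictly from $1$ to $0$. Hence $0<\phi<\pi/4$, and $\varrho$ decreases continuously and strictly from $\sqrt2-1$ to $0$. With $\ell$ as in (1), we have $\Pi(\kappa)=1/\varrho(\ell)$. Therefore $\Pi$ is strictly decreasing, and
$$\Pi(\kappa)>1+\sqrt2,\qquad\lim_{\kappa\to\infty}\Pi(\kappa)=1+\sqrt2,\qquad\Pi(\kappa)\sim\frac4\pi\ln\frac1{\kappa-1}\quad(\kappa\downarrow1). \tag{6}$$

**Lemma 1.** *For every $\ell>0$,*
$$\text{(a)}\ \ \omega_0^2\le\sigma_0\tanh\sigma_0,\qquad\text{(b)}\ \ 2\omega_0-\ell\le\sigma_0\operatorname{sech}\sigma_0.$$

*Proof.* Part (a) is the Cauchy–Schwarz inequality for $\int_0^{\sigma_0}\operatorname{sech}y\,dy$.

For (b), we have $\ell\ge0.8\sigma_0+0.6\omega_0$. It thus suffices to show that
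$$E(y)=0.8y+y\operatorname{sech}y-1.4\operatorname{gd}y$$
is nonnegative for $y\geq0$. Now $E(0)=0$, and
$$E'(y)\cosh^2y=0.8\cosh^2y-0.4\cosh y-y\sinh y\ \ge\ 0.4-0.4y^2+\frac{y^4}{12}+\frac{2y^6}{75}.$$
The inequality holds because the remaining Taylor coefficients, $(0.4(4^j-1)-2j)/(2j)!$ for $j\ge4$, are positive. The right side is nonnegative for $y\le1$, and it is at least $0.1(y^2-2)^2$ for $y\ge1$. ∎

For $\sigma_1,\sigma_2>0$, put
$$W(\sigma_1,\sigma_2)=4\arctan\sqrt{\tanh\tfrac{\sigma_1}2\tanh\tfrac{\sigma_2}2}\ \in(0,\pi).$$
This function is increasing in each argument. With $\bar\sigma=(\sigma_1+\sigma_2)/2$ and $\delta=(\sigma_1-\sigma_2)/2$, it satisfies
$$\cos(W/2)=\cosh\delta/\cosh\bar\sigma. \tag{7}$$

**Lemma 2.** *Let $\zeta_1,\zeta_2$ be real analytic functions on $\mathbb D$ with positive real part and $\zeta_1(0)=\zeta_2(0)\le\ell$. Let $|w|<\varrho(\ell)$, and write $\zeta_k(w)=\sigma_k+\mathrm i\omega_k$. Then*
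$$|\omega_1-\omega_2|<W(\sigma_1,\sigma_2).$$

*Proof.* It suffices to prove the non-strict inequality, for every $\ell$, when $\zeta_k(0)=\ell$ and $|w|=\varrho(\ell)$. To see this, let $0<|w|<\varrho(\ell)$, the case $w=0$ being trivial. Choose $\tilde\ell>\ell$ with $\varrho(\tilde\ell)=|w|$, and put $\theta=\zeta_1(0)/\tilde\ell<1$. The special case, applied to $\zeta_k/\theta$, gives
$$|\omega_1-\omega_2|\le\theta W(\sigma_1/\theta,\sigma_2/\theta)<W(\sigma_1,\sigma_2),$$
where the last step uses the strict concavity of $\tanh$ and $\arctan$.

In the special case, the Schwarz lemma gives $|\zeta_k-\ell|\le\varrho|\zeta_k+\ell|$, that is,
$$\sigma_k^2+\omega_k^2+\ell^2\le2\ell^2\sigma_k/\sigma_0. \tag{8}$$
This implies $|\omega_k|\le\sigma_k\omega_0/\sigma_0$. Put $\gamma=(\omega_1-\omega_2)/2$, and assume $\gamma\ge0$ by symmetry. We must show $2\gamma\le W$.

*Case 1: $\gamma\le\omega_0$.* This case uses only (8). Put $h=\bar\sigma-\sigma_0$. Averaging (8) over $k$ gives
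$$\gamma^2+\delta^2\le\omega_0^2+2h\omega_0^2/\sigma_0. \tag{9}$$
Let $\Lambda(y)=-\ln\cos y$, and note that $\Lambda(y)-y^2/2$ is increasing on $[0,\pi/2)$. By (7) and $\ln\cosh\delta\le\delta^2/2$, it suffices to prove
$$\Lambda(\gamma)+\delta^2/2\le\ln\cosh\bar\sigma.$$

If $h\le0$, then (9) and the concavity of $\operatorname{gd}$ give
$$\gamma^2+\delta^2\le(\omega_0\bar\sigma/\sigma_0)^2\le(\operatorname{gd}\bar\sigma)^2.$$
Hence $\Lambda(\gamma)+\delta^2/2\le\Lambda(\operatorname{gd}\bar\sigma)=\ln\cosh\bar\sigma$.

If $h>0$, then (9), Lemma 1(a) and the convexity of $\ln\cosh$ give
$$\Lambda(\gamma)+\frac{\delta^2}2\le\Lambda(\omega_0)+\frac{\gamma^2+\delta^2-\omega_0^2}2\le\ln\cosh\sigma_0+h\tanh\sigma_0\le\ln\cosh\bar\sigma.$$

*Case 2: $\gamma>\omega_0$.* We reduce this to Case 1, using that the functions are real. Write $w=\varrho e^{\mathrm i\psi}$, $s=\sin\phi$ and $c=\cos\phi$. The substitutions $w\mapsto-w$ and $w\mapsto\bar w$, with the indices exchanged if necessary, allow us to assume $0\le\psi\le\pi/2$. Since $\gamma>0$, we have $\psi\neq0$.

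By the Herglotz formula [17] with a symmetric measure, the points $Z_k=X_k+\mathrm iY_k=\zeta_k(w)/\ell$ lie in the convex hull of the curve
$$\frac{1-w^2}{1-2\tau w+w^2}=\frac{c\cos\psi-\mathrm i\sin\psi}{\cos\psi-s\tau-\mathrm ic\sin\psi},\qquad-1\le\tau\le1.$$
The points of this curve, multiplied by $\ell$, also satisfy (8). The curve is an arc of the circle
$$X^2+Y^2=X/c+Y\cot\psi.$$
It avoids the origin, and its endpoints are
$$Z_\pm=X_\pm+\mathrm iY_\pm=\frac{c\pm\mathrm is\sin\psi}{1\mp s\cos\psi}.$$

The centre of the circle is $(1/(2c),\tfrac12\cot\psi)$. We have $Y_-<0<Y_+$ and $X_+\ge c>1/(2c)$. So the arc runs counterclockwise from $Z_-$ to $Z_+$. It may first descend along the lower left quarter of the circle, and after that it only rises. In particular $Y_1\le Y_+$. Since $s^2<1/2$,
$$Y_+-Y_-=\frac{2s\sin\psi}{1-s^2\cos^2\psi}\le2s. \tag{10}$$

In the present case $Y_1-Y_2>2s$, so $Y_2<Y_-$. The descending part therefore exists, and it contains the leftmost point of the convex hull at height $Y_2$. We may replace $Z_2$ by that point, since this keeps $\gamma$ fixed and does not increase $W$.

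On the descending part $X\le1/(2c)<c$, so $\sigma_2<\sigma_0$. The bound $|\omega_k|\le\sigma_k\omega_0/\sigma_0$ gives $\omega_2>-\omega_0$. Hence $\omega_1>\omega_0$, and the same bound gives $\sigma_1>\sigma_0$. Put $v^2=\tanh\frac{\sigma_1}2\tanh\frac{\sigma_2}2$ with $v>0$. Everywhere on the descending part, $\tanh\frac{\sigma_2}2\le v<1$, and so
$$\frac{\partial W}{\partial\sigma_2}=\frac{2v}{(1+v^2)\sinh\sigma_2}\ge\operatorname{sech}\sigma_2\ge\operatorname{sech}\sigma_0. \tag{11}$$

The absolute slope of the descending part is largest at $Z_-$, where it equals
$$\frac{\sin\psi\,(s\cos\psi+2s^2-1)}{c(\cos\psi+s+s\sin^2\psi)}\le\frac sc-\frac c{\cos\psi+s}\le\frac{2s-1}c=\frac{2\omega_0-\ell}{\sigma_0}\le\operatorname{sech}\sigma_0. \tag{12}$$
The last step is Lemma 1(b).

Now move $Z_2$ back along the arc toward $Z_-$ until $\gamma=\omega_0$. By (10), this happens no later than at $Z_-$. By (11) and (12), the quantity $W-2\gamma$ does not increase during the motion. It is nonnegative at the end by Case 1, so it was nonnegative at the start. ∎

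From now on, $\ell$ is as in (1). Define
$$H_i=\cosh\ell+\frac{2ab}{b-a}\,\frac{q_i}\chi,\qquad\xi(\eta)=\frac{a+b-2ab/\eta}{b-a}.$$
The map $\xi$ sends $[a,b]$ onto $[-1,1]$ and $\mathcal Y$ onto $\overline{\mathbb D}$, with $\xi(b)=1$. Moreover,
$$\frac{2ab}{(b-a)\eta}\,\chi_{\eta,i}=\chi\,\big(H_i-\xi(\eta)\big). \tag{13}$$

The next lemma supplies the extremal systems. Its second part is used in Section IV.

**Lemma 3.** *For each of the following statements, there are a controllable pair $(A,B)$ with $n\ge3$ and $\rho(A)>1$, and linearly independent gains $K_\pm$ with $A+BK_\pm$ singular, for which it holds. Here $\bar K=(K_++K_-)/2$.*

*(a) $r(K_\pm)<1$ and $\rho(A+bB\bar K)>C$, where $C<\Pi(\kappa)$ is prescribed.*

*(b) $r_\circ(K_\pm)<1$ and $\rho(A+bB\bar K)>1$.*

*Proof.* For (a), put $J(g)=(g+1/g)/2$, $\ell_*=\ell$ and $\phi_*=\phi$.

For (b), put $J(g)=1/g$ and $\ell_*=\ln\cosh\ell$. Choose $\phi_*\in(0,\pi/2)$ with
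$$e^{\ell_*\cos\phi_*}\cos(\ell_*\sin\phi_*)=1.$$
This is possible because the left side exceeds $1$ at $\phi_*=0$ and is below $1$ when $\ell_*\sin\phi_*=\min(\ell_*,\pi/2)$.

The function $J$ maps $\mathbb D$ conformally onto the complement, in the Riemann sphere, of $[-1,1]$ in case (a) and of $\overline{\mathbb D}$ in case (b). In both cases $J(e^{-\ell_*})=\cosh\ell$. Set
$$\hat H_\pm(w)=J\Big(\exp\Big(-\ell_*\frac{1\pm w}{1\mp w}\Big)\Big).$$
At $w_*=\mathrm i\tan(\phi_*/2)$, the fraction equals $e^{\pm\mathrm i\phi_*}$. Thus the nonconstant function $(\hat H_++\hat H_-)/2-1$ vanishes at $w_*$.

We approximate $\hat H_\pm$ by rational functions. For $\mu<1$ close to $1$, the function
$$\exp\Big(-(\ell_*+\ln\mu)\frac{1+\mu w}{1-\mu w}\Big)$$
has modulus in $(0,1)$ on $\overline{\mathbb D}$. Let $p$ be a Taylor polynomial of it that has the same property and approximates it within $1-\mu$ there. Put
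$$g_\pm(w)=\frac{\mu-w}{1-\mu w}\,p(\pm w),\qquad H_\pm(z)=J(g_\pm(1/z)).$$
These are real rational functions with $H_\pm(\infty)=\cosh\ell$. In $|z|\ge1$, they omit the set excluded by $J$, and their only pole is a simple pole at $1/\mu$.

Let $\chi$ be $z^2$ times their least common monic denominator, and set
$$q_\pm=\frac{b-a}{2ab}\,\chi\,(H_\pm-\cosh\ell).$$
Realize $\chi$ and $q_\pm$ in companion form. Then $n\ge3$ and $\rho(A)=1/\mu>1$. The matrices $A+BK_\pm$ are singular, because $\chi$ and $q_\pm$ vanish at $0$. By (13), $r(K_\pm)<1$ in case (a), and $r_\circ(K_\pm)<1$ in case (b).

As $\mu\uparrow1$, we have $H_\pm(1/w)\to\hat H_\pm(w)$ locally uniformly on $\mathbb D$. The limits have expansions $\cosh\ell\pm c_1w+c_2w^2+\cdots$ with $c_1,c_2>0$, so $K_\pm$ are linearly independent for $\mu$ near $1$. By Hurwitz's theorem and (13), $A+bB\bar K$ has an eigenvalue tending to $1/w_*$. Its limiting modulus $\cot(\phi_*/2)$ equals $\Pi(\kappa)$ in case (a) and exceeds $1$ in case (b). ∎

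We can now solve Problem 2.

**Theorem 2.** *For single-input agents of any order, every convex combination $\bar K$ of the local gains satisfies*
$$r(\bar K)\le\Pi(\kappa)\,\bar r.$$
*Hence $\rho(M(\bar K))\le\Pi(\kappa)\bar r$ under Assumption 1. For every $\kappa>1$, no smaller constant is valid for all $n$, even for two followers, equal weights and open-loop unstable agents.*

*Proof.* Sharpness follows from Lemma 3(a) and the two-follower graph in Theorem 1, which has $b$ as an eigenvalue.

For the bound, divide $A$ and $B$ by an arbitrary number larger than $\bar r$. It then suffices to assume $\bar r<1$ and to prove that
$$\sum_i\theta_i\chi_{\lambda,i}(z)\ne0\qquad\text{for }\lambda\in[a,b],\ |z|>\Pi(\kappa). \tag{14}$$

By (13), $H_i$ omits $[-1,1]$ in $|z|>1$. Its poles there are exactly the zeros of $\chi$, with the same multiplicities, since a common zero of $\chi$ and $q_i$ would be a zero of $\chi_{\lambda,i}$. Hence
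$$H_i(1/w)=\tfrac12\big(g_i(w)+1/g_i(w)\big)$$
for a real analytic function $g_i:\mathbb D\to\mathbb D$ with $g_i(0)=e^{-\ell}$.

The zeros of $g_i$ do not depend on $i$, because the agents share the matrix $A$. Let $\beta$ be the finite Blaschke product with these zeros and with $\beta(0)>0$. By the maximum principle,
$$g_i=\beta e^{-\zeta_i},\qquad\operatorname{Re}\zeta_i\ge0,\qquad\zeta_i(0)=\ell+\ln\beta(0)\in[0,\ell],$$
where each $\zeta_i$ is real and analytic.

Write $w=1/z$, $\xi(\lambda)=\cos\alpha$ and $u_\pm=\beta(w)e^{\pm\mathrm i\alpha}$. Then (13) factors as
$$\frac{2ab}{(b-a)\lambda}\,\chi_{\lambda,i}(z)=\frac{\chi(1/w)}{2\beta(w)}\,f_i^+f_i^-,\qquad f_i^\pm=e^{\zeta_i(w)/2}-u_\pm e^{-\zeta_i(w)/2}. \tag{15}$$
After cancellation of common zeros, the prefactor $\chi(1/w)/\beta(w)$ is finite and nonzero. Each $f_i^\pm$ is nonzero because $|g_i|<1$. If $\zeta_i(0)=0$, then all $\zeta_i$ vanish identically and (14) follows.

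Otherwise Lemma 2 applies to every pair $\zeta_i,\zeta_j$, since $|w|<\varrho(\ell)$. Define $\bar\sigma$, $\delta$ and $\gamma$ for this pair as before. By Lemma 2 and (7), $\cos\gamma>\cosh\delta/\cosh\bar\sigma$. Put $u=|\beta(w)|\le1$, so that $e^{\bar\sigma}+u^2e^{-\bar\sigma}\ge2u\cosh\bar\sigma$. For either sign,
$$\operatorname{Re}\big(f_i^\pm\overline{f_j^\pm}\big)\ge(e^{\bar\sigma}+u^2e^{-\bar\sigma})\cos\gamma-2u\cosh\delta\ge(e^{\bar\sigma}+u^2e^{-\bar\sigma})\Big(\cos\gamma-\frac{\cosh\delta}{\cosh\bar\sigma}\Big)>0.$$

The numbers $f_1^+,\dots,f_N^+$ therefore lie in a sector of opening less than $\pi/2$, and so do $f_1^-,\dots,f_N^-$. Their products $f_i^+f_i^-$ lie in a sector of opening less than $\pi$, so no convex combination of the products vanishes. By (15), this proves (14). ∎

**Remark 2.** Local rates below $1/\Pi(\kappa)$ guarantee consensus after averaging. Rescaling the systems in Lemma 3(a) shows that no larger threshold does so in all dimensions. By (6), this threshold is always below the value $\sqrt2-1$ that suffices without synchronization, and it tends to zero as $\kappa\downarrow1$. The comparison is between worst cases, and averaging can still help on a particular system.

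**Remark 3.** The single-input assumption cannot be dropped from Theorems 1 and 2. Take
$$A=0,\qquad B=I_2,\qquad K_1=K_2^T=\begin{bmatrix}0&1\\0&0\end{bmatrix}.$$
Then $r_\circ(K_i)=0$, whereas $\rho(M)=|L_{12}|$ and $r((K_1+K_2)/2)=b/2$.

## IV. Localized Control with General Synchronization Rules

The mean could be replaced by a coordinatewise median, a trimmed mean or another nonlinear rule. We show that for even $N$ this cannot improve the worst case.

**Definition 1.** A *symmetric rule* for $N$ followers consists of a map $f:(\mathbb R^{1\times n})^N\to\mathbb R^{1\times n}$ for each $n$, which is

- continuous;
- anonymous, that is, invariant under permutations of its arguments;
- unanimous, that is, $f(K,\dots,K)=K$.

The rule may depend on $a$, $b$ and the graph. It has access to $(A,B)$ only through the gains.

**Problem 3.** Determine the smallest worst-case factor among symmetric rules.

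The next lemma turns a bad example for averaging into a bad example for any symmetric rule by a change of state coordinates.

**Lemma 4.** *Let $N$ be even, let $f$ be a symmetric rule, and let $F(K,K')$ be its value on $N/2$ copies each of $K$ and $K'$. Suppose that $n\ge3$, that $K_\pm$ are linearly independent, and that $\rho(A+bB\bar K)>C$ for $\bar K=(K_++K_-)/2$. Then there is an invertible real matrix $T$ such that*
$$\rho\big(A+bB\,F(K_+T,K_-T)\,T^{-1}\big)>C.$$

*Proof.* The set $\mathcal U=\{K:\rho(A+bBK)>C\}$ is open and contains $\bar K$. Let $e_1,e_2,e_3$ be coordinate row vectors, and put $v_\vartheta=e_2\cos\vartheta+e_3\sin\vartheta$. For $\epsilon>0$ and $0\le\vartheta\le\pi$, define
$$F_{\epsilon,\vartheta}=F(e_1+\epsilon v_\vartheta,\ e_1-\epsilon v_\vartheta).$$

Suppose first that some $F_{\epsilon,\vartheta}$ lies outside $\operatorname{span}(e_1,v_\vartheta)$. Since $n\ge3$, we can choose $\tilde K\in\mathcal U$ outside $\operatorname{span}(K_+,K_-)$. There is an invertible $T$ with $K_\pm T=e_1\pm\epsilon v_\vartheta$ and $\tilde KT=F_{\epsilon,\vartheta}$, and this $T$ works.

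Otherwise $F_{\epsilon,\vartheta}=c_1e_1+c_2v_\vartheta$, with coefficients continuous in $(\epsilon,\vartheta)$. Anonymity gives $F_{\epsilon,\pi}=F_{\epsilon,0}$, so $c_2(\epsilon,\pi)=-c_2(\epsilon,0)$. For each $\epsilon$, there is thus a $\vartheta$ with $c_2=0$. For this $\vartheta$, choose an invertible $T$ with $K_\pm T=e_1\pm\epsilon v_\vartheta$. Then $F_{\epsilon,\vartheta}T^{-1}=c_1\bar K$. Continuity and unanimity give $c_1\to1$ as $\epsilon\to0$, uniformly in $\vartheta$. Hence $c_1\bar K\in\mathcal U$ for small $\epsilon$. ∎

**Theorem 3.** *Let $N$ be even, let Assumption 1 hold with $b$ an eigenvalue of $L$, and let $f$ be a symmetric rule. For every $C<\Pi(\kappa)$, there are a controllable, open-loop unstable single-input system and local gains such that*
$$\bar r<1\qquad\text{and}\qquad\rho\big(M(f(K_1,\dots,K_N))\big)>C.$$
*Thus, on these graphs, the answer to Problem 3 is $\Pi(\kappa)$, and averaging attains it.*

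*Proof.* Take $(A,B)$ and $K_\pm$ from Lemma 3(a), and $T$ from Lemma 4. Use the system $(T^{-1}AT,T^{-1}B)$, and give each of the gains $K_\pm T$ to half of the followers. Similarity preserves $r(K_\pm)$, and Lemma 4 gives the lower bound at the eigenvalue $b$. The last statement follows from Theorem 2. ∎

We finally show that failure can occur for the Riccati gains used in [7]. Normalize $a=1-\nu$ and $b=1+\nu$, where $0<\nu<1$. Given a weight $Q>0$, the noise-free design of [7] computes
$$K=-(B^TPB)^{-1}B^TPA,\qquad P=A^TPA-A^TPB(B^TPB)^{-1}B^TPA+Q,\qquad P>0. \tag{16}$$
The consensus region test of [6] is
$$\nu^2K^TB^TPBK<Q. \tag{17}$$
It implies $r_\circ(K)<1$, because
$$(A+\eta BK)^*P(A+\eta BK)-P=|\eta-1|^2K^TB^TPBK-Q.$$
The following converse adapts Kalman's inverse optimality argument [18].

**Lemma 5.** *Let $(A,B)$ be a controllable single-input pair. If $r_\circ(K)<1$ and $A+BK$ is singular, then (16) and (17) hold for some $Q>0$ and $P>0$.*

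*Proof.* The claim is invariant under similarity, so we use companion form. Put $v=(1,z,\dots,z^{n-1})^T$, $A_K=A+BK$ and $d(z)=\det(zI-A_K)$. Then $zv=A_Kv+dB$.

The polynomial $d-(\eta-1)Kv$ has no zero on the unit circle when $|\eta-1|\le\nu$. Hence $|d|^2-\nu^2|Kv|^2$ is a strictly positive trigonometric polynomial. Its degree is at most $n-1$, since $d(0)=0$. By the Fejér–Riesz theorem, it equals $|Gv|^2+\epsilon v^*v$ for a real row vector $G$ and some $\epsilon>0$. Put
$$Q=\nu^2K^TK+G^TG+\epsilon I,$$
so that $v^*Qv=|d|^2$ on the circle. Let $P>0$ solve $P=A_K^TPA_K+Q$.

Expanding $(zv)^*P(zv)$ and dividing by $|d|^2$ gives
$$1=B^TPB+2\operatorname{Re}\frac{B^TPA_Kv}d,\qquad|z|=1.$$
The fraction is analytic for $|z|\ge1$ and vanishes at infinity. Its real part is constant on the circle, so the fraction is identically zero. Therefore $B^TPA_K=0$ and $B^TPB=1$, which give (16) and (17). ∎

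**Theorem 4.** *Let $0<\nu<1$ and let $N$ be even. Let Assumption 1 hold on $[1-\nu,1+\nu]$, with $1+\nu$ an eigenvalue of $L$. For every symmetric rule $f$, there are a controllable, open-loop unstable single-input system and weights $Q_i>0$ such that:*

1. *every local Riccati gain (16) passes the test (17);*
2. *the unsynchronized protocol (2) achieves consensus;*
3. *the synchronized network has $\rho\big(M(f(K_1,\dots,K_N))\big)>1$.*

*Proof.* Repeat the proof of Theorem 3 with Lemma 3(b) and $C=1$. This gives statement 3, with $r_\circ(K_i)<1$ and $A+BK_i$ singular. Lemma 5 gives statement 1, and Theorem 1 gives statement 2. ∎

**Remark 4.** Theorem 4 does not contradict [7], whose condition for averaging couples all followers. It shows that this condition cannot be replaced by each follower checking (17) for itself.

**Remark 5.** Anonymity and continuity are both needed in Theorems 3 and 4. Copying the gain of one designated agent, as in the noisy protocol of [7], loses nothing but is not anonymous. Selecting the lexicographically largest gain also loses nothing but is discontinuous.

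## V. Numerical Example

Evaluating (1) gives the following factors, rounded to two decimals.

| $\kappa$ | $1.1$ | $2$ | $10$ | $\to\infty$ |
|---|---|---|---|---|
| Averaging (exact worst case) | 4.75 | 2.91 | 2.48 | 2.41 |
| No synchronization (upper bound) | 2.41 | 2.41 | 2.41 | 2.41 |

For averaging, the effect in Theorem 4 can be checked by hand in dimension four. Let $\nu=0.03$ and
$$A=\begin{bmatrix}0&1&0&0\\0&0&1&0\\0&0&0&1\\0&0&-1.08&0\end{bmatrix},\quad B=\begin{bmatrix}0\\0\\0\\1\end{bmatrix},\quad L=\begin{bmatrix}1&-0.03\\-0.03&1\end{bmatrix},$$
with local gains
$$K_2=-K_1=\begin{bmatrix}0&0.216&0&1.8\end{bmatrix}.$$

The characteristic polynomials of $A+BK_1$ and $A+BK_2$ are $z(z\pm0.6)^3$. On the unit circle their modulus is at least $0.064$, while $\nu|q_i|\le0.03\cdot2.016<0.064$. Rouché's theorem gives $r_\circ(K_i)<1$. By Lemma 5, both gains are Riccati gains that pass (17), and by Theorem 1 the unsynchronized network reaches consensus.

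The average of the two gains is zero. The averaged network therefore runs in open loop, with spectral radius $\sqrt{1.08}>1$.

## VI. Conclusion

For single-input agents on undirected follower graphs, averaging locally certified gains costs exactly the factor $\Pi(\kappa)$ in the worst case over all state dimensions. For an even number of followers, no symmetric rule on the gains costs less. Leaving the gains unsynchronized costs at most $1+\sqrt2$, which is strictly smaller. Questions left open include the exact unsynchronized factor at fixed $\kappa$, the exact factors at fixed $n$, and the best symmetric rule for odd $N$.
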